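# DEFT: Attaining the Exact Learning Error of Byzantine-Robust Compressed Federated Learning with Limited Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression noise weakens the defenses of federated learning against Byzantine attacks. Gradient difference compression reduces this noise, but makes the master node follow every worker throughout training. Error feedback acts at the workers alone, and its best learning error under attacks has been left open. We determine the optimal error of all algorithms whose master node links the messages of a worker over $m$ consecutive rounds. With $R$ regular workers, $B$ Byzantine workers, outer variation $\sigma^2$, strong convexity $\mu$, and worst-case compressors of quality $\kappa$, it is
$$\frac{B}{(1-(1-\kappa)^m)R-B}\cdot\frac{\sigma^2}{\mu^2},$$
and it is infinite when the denominator is not positive. The formula, including its constant, is exact up to a rounding effect that vanishes in large networks. The lower bound allows unlimited computation and memory at the workers. The upper bound is attained by damped error feedback with trimming, without assuming bounded gradients. With the same aggregation rule, classical error feedback loses a further factor of order $1/\kappa$. With the geometric median, it can be frozen at its initial point.

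## 1 Introduction

In federated learning, a master node trains a model from messages sent by workers that keep their data locally. The messages are usually compressed to save bandwidth. They must also be aggregated robustly, because some workers may be Byzantine and send whatever harms training most.

Zhu and Ling [1] observed that these requirements interfere. Their error bounds for compressed SGD and SAGA with the geometric median contain a term proportional to the compression variance. Their BROADCAST algorithm removes this term for sufficiently mild compression. It uses gradient difference compression [2], in which the master node accumulates the messages of each worker separately.

They also study error feedback, which needs no such records. In their experiments it appears to make compression free. However, their bound contains a term $(1-\kappa)G^2/\kappa^2$, where $G$ bounds the gradients and $\kappa\in(0,1]$ is the quality of the compressor. They leave a tighter bound as future work [1, Appendix E].

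In this paper, we ask whether any technique at the workers can replace the records at the master node, and otherwise how far back the records must reach. We say that the master node has *recall* $m$ if it is told which messages share a sender within each window of $m$ rounds. Compressed SGD, compressed SAGA, and error feedback in [1] all have recall one, while BROADCAST has unbounded recall. We make three contributions.

- We prove a lower bound for every algorithm with recall $m$. Compression multiplies the effective number of Byzantine workers by $1/(1-(1-\kappa)^m)$. For recall one and unbiased compressors with variance parameter $\delta$, the tolerable Byzantine fraction falls from $1/2$ to $1/(2+\delta)$, even with identical data.
- We answer the question of [1] on classical error feedback. With the geometric median, the dependence on $G$ cannot be removed. With trimming and sufficiently few attackers it can, and the factor $\kappa^{-2}$ is then tight.
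- We propose DEFT (Damped Error Feedback with Trimming), which improves $\kappa^{-2}$ to $\kappa^{-1}$ and matches the lower bound for every $m$. Hence biased and unbiased compressors have the same optimal error in large networks.

### 1.1 Related Works

The guarantees of [1] have been improved by Byz-VR-MARINA [3], which occasionally sends uncompressed vectors, and then by Byz-DASHA-PAGE and Byz-EF21 [4] and by momentum methods [5, 6, 7]. Several of these reach an error whose order does not depend on compression. The methods of [4, 5, 6, 7] all keep a vector for each worker at the master node. Error feedback with norm thresholding is analyzed in [8] under bounded gradients. The optimality of SignSGD for binary messages is studied in [9].

Lower bounds caused by heterogeneous data are proved in [10, 11], and tight bounds for robust SGD in [12]. None depends on compression. Our formula for $m=1$ has the same shape as the bound of [11], where the loss comes from heterogeneity that grows with the gradient. In our setting the loss occurs under bounded heterogeneity.

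The closest result is due to Karimireddy, He, and Jaggi [13]. They show that permutation-invariant processing of stochastic gradients has a nonvanishing error, and they remove this error by momentum at the workers. Recall one is permutation invariance imposed on the master node only. We show that no technique at the workers helps against compression noise beyond our formula. Our proof uses two indistinguishable problems, as in [10, 11, 13], together with a form of the Sybil attack [14] and systematic sampling [15].

DEFT combines known devices. Error feedback and its virtual iterates are analyzed in [16, 17], and a tight attack-free theory is given in [18]. EControl [19] weakens the feedback signal by a parameter, in a different recursion. Repeated compression of a residual is used in [20], and trimming in [21, 22]. Our addition is an inequality showing that damping gives the messages the optimal second moment.

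## 2 Problem Formulation

We follow the notation of [1]. The set $\mathcal W$ of $W$ workers consists of a fixed, unknown set $\mathcal R$ of $R$ regular workers and $B$ Byzantine workers, where $1\le B<R$. Write $\rho:=B/R$. Regular worker $\omega$ holds a differentiable cost $f_\omega$ on $\mathbb R^p$, and the goal is to find
$$x^*=\arg\min_x f(x),\qquad f(x):=\frac1R\sum_{\omega\in\mathcal R}f_\omega(x).$$

### 2.1 Master Nodes with Limited Recall

In round $t\ge1$, the master node broadcasts arbitrary information. Each regular worker chooses $u_\omega^t\in\mathbb R^p$ and sends $y_\omega^t=\mathcal Q(u_\omega^t)$. Its choice may depend on its index, its whole cost function, its random seed, all broadcasts, and its earlier messages. The master node then outputs an estimate $x^t$.

The Byzantine workers know all data, all seeds, and the compression randomness up to the current round. They send arbitrary vectors. The text of [1] asks them to use the compressor too, but its proofs allow arbitrary vectors, and its experiments give them top-$k$ against rand-$k$ at the regular workers. Remark 1 covers that setting.

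**Definition 1 (Recall).** The *window* of worker $\omega$ at round $t$ is $(y_\omega^{t-m+1},\dots,y_\omega^t)$, where $y_\omega^s:=0$ for $s\le0$. An algorithm has *recall* $m$ if the master node observes in round $t$ only the unlabeled multiset $\mathcal M^t$ of the $W$ windows.

The master node may store all these multisets forever and process them in any way. The definition includes master nodes that treat workers symmetrically and reset their per-worker records every $m$ rounds. It also includes systems that reshuffle the labels of the workers every $m$ rounds.

### 2.2 Compressors

**Definition 2 (Compressors).** A *general compressor* with parameter $\kappa\in(0,1]$ satisfies
$$E\|\mathcal Q(u)-u\|^2\le(1-\kappa)\|u\|^2 .$$
An *unbiased compressor* with parameter $\delta\ge0$ satisfies $E\mathcal Q(u)=u$ and $E\|\mathcal Q(u)-u\|^2\le\delta\|u\|^2$. In this case we set $\kappa:=1/(1+\delta)$.

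These conditions hold at every call, conditionally on the past and on the current inputs. As in [1], different workers need not compress independently. If $\mathcal Q$ is unbiased, expanding the square shows that $\kappa\mathcal Q$ is a general compressor with parameter $\kappa$. Throughout,
$$\kappa_m:=1-(1-\kappa)^m .$$

### 2.3 Assumptions

**Assumption 1 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Bounded outer variation).** For a given $\sigma>0$ and all $x$, we have $\frac1R\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x)-\nabla f(x)\|^2\le\sigma^2$.

Stochastic noise does not enter, since a worker with finitely many samples can compute its local gradient. For either class of compressors, the *optimal learning error* is
$$\mathcal E_m:=\inf\ \sup\ \limsup_{t\to\infty}E\|x^t-x^*\|^2 .$$
The infimum is over algorithms with recall $m$, which may know $R,B,\mu,L,\sigma,\kappa$. The supremum is over problems satisfying both assumptions, compressors in the class, and attacks.

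## 3 Compression Noise That Workers Cannot Remove

### 3.1 The Impersonation Attack

Consider a compressor that delivers its input with probability $\kappa$ and otherwise outputs zero. A regular worker is then visible in only a fraction $\kappa_m$ of the windows. The attackers simulate a population of fictitious workers with different data. A Byzantine worker plays one of them while that one is visible, and afterwards takes another role. Thus $B$ attackers can play about $B/\kappa_m$ workers.

To account for rounding, let $\psi(n):=\lfloor(1-\kappa)n\rfloor$, let $\psi^m$ be its $m$-fold iterate, and define
$$N:=\max\{n\in\{0,\dots,R\}:\ n-\psi^m(n)\le B\}.$$
Note that $N\ge B$.

### 3.2 Lower Bound on the Learning Error

**Theorem 1 (Lower bound for recall $m$).** Fix either class of compressors, an algorithm with recall $m$, and an integer $1\le n\le R$. Let
$$D^2:=\frac{n}{R-n}\cdot\frac{\sigma^2}{\mu^2}$$
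if $n<R$, and let $D>0$ be arbitrary if $n=R$. There are two quadratic problems satisfying Assumptions 1 and 2 with the following properties, where $\mathrm{err}(t)$ is the average of $E\|x^t-x^*\|^2$ over the two problems.

(a) If $n=N$, there are compressors in the class and attacks such that $\mathrm{err}(t)\ge D^2$ for all $t$.

(b) If $n\le(1-\varepsilon)B/\kappa_m$ with $\varepsilon\in(0,1)$, there are compressors in the class, independent across workers and rounds, and attacks such that
$$\mathrm{err}(t)\ge\big(1-te^{-\varepsilon^2B/2}\big)D^2\quad\text{for all }t.$$

When $n=R$, all regular workers have identical data in each problem.

The proof is in Appendix A. Part (a) correlates the compressors of different workers, although each worker's own calls are independent over time. Part (b) shows that full independence does not help before a number of rounds exponential in $B$.

**Remark 1 (Rand-$k$).** The two problems differ from $\frac\mu2\|x\|^2$ only by linear terms in the first coordinate. Suppose an algorithm starts from zero and builds its vectors from gradients and messages by linear combinations, medians, and trimming. Then all its vectors are supported on that coordinate. On such vectors, unbiased rand-$k$ sparsification is exactly the compressor used in part (b), with $\kappa=k/p$. The Byzantine messages have at most one nonzero entry, so top-$k$ leaves them unchanged. For these algorithms, part (b) therefore holds with the compressors in the main experiments of [1].

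## 4 Limits of Classical Error Feedback

Classical error feedback starts from $e_\omega^0=0$. At iteration $t\ge0$, regular worker $\omega$ sends $z_\omega^t$, where
$$v_\omega^t=\nabla f_\omega(x^t)+e_\omega^t,\qquad z_\omega^t=\mathcal Q(v_\omega^t),\qquad e_\omega^{t+1}=v_\omega^t-z_\omega^t. \tag{1}$$
The master node subtracts $\gamma$ times an aggregate of the messages from $x^t$. We first consider the geometric median, as in [1, Algorithm 2]. All proofs for this section are in Appendix B.

**Theorem 2 (Error feedback with the geometric median).** Suppose $d:=p/k$ is an integer dividing $R$, and $B>R/\sqrt d$. For every $D>0$ there is a quadratic problem satisfying Assumptions 1 and 2, with $\|x^*\|\ge D$, on which the following holds. If the Byzantine workers send zero, then (1) with top-$k$ sparsification, the exact geometric median, and $x^0=0$ gives $x^t=0$ for every $t$ and every $\gamma$.

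These attackers obey the compression rule. The result also covers the SAGA version of (1), whose corrected gradient equals $\nabla f_\omega(x^0)$ as long as the iterate has not moved. Let $G$ be the largest local gradient norm along the run. In the example, the ratio of the error to $G^2/\mu^2$ tends to one as $D\to\infty$. Hence $G$ cannot be removed from [1, Theorem 5].

We therefore change the aggregation rule. In each coordinate, let $\operatorname{trim}\{z_\omega\}$ discard the $B$ largest and $B$ smallest values, add the rest, and divide by $R$. This is the coordinate-wise trimmed mean multiplied by $1-\rho$.

**Lemma 1 (Trimming).** Fix the regular messages. In each coordinate, the values that the attackers can give to $R\cdot\operatorname{trim}\{z_\omega\}$ form the interval from the sum of the $R-B$ smallest regular values to the sum of the $R-B$ largest. Moreover,
$$\Big\|\operatorname{trim}\{z_\omega\}-\frac1R\sum_{\omega\in\mathcal R}z_\omega\Big\|^2\le\frac{\rho}{R}\sum_{\omega\in\mathcal R}\|z_\omega\|^2. \tag{2}$$

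**Theorem 3 (Error feedback with trimming).** Let $p\ge2$ and $\rho\le\kappa\le1/4$. There are a deterministic general compressor, a quadratic problem satisfying Assumptions 1 and 2, and an attack such that (1) with trimming and $x^0=0$ gives, for every $t$ and every $\gamma$,
$$\|x^t-x^*\|^2\ge\frac{\rho}{8\kappa^2}\cdot\frac{\sigma^2}{\mu^2}.$$

For small $\rho$, this exceeds the bound of Theorem 1 by a factor of order $1/\kappa$. The reason is that the stored error, whose size is of order $1/\kappa$, can swing from side to side in every round. The swings cancel under averaging, but they enlarge the messages and give the attackers room to bias the aggregate.

## 5 DEFT: Attaining the Lower Bound

### 5.1 Damped Error Feedback

By (2), the bias is controlled by the second moment of the messages. To reduce it, a worker tries to transmit only a fraction $\eta$ of its outstanding vector $v_\omega^t$ and keeps everything that was not transmitted. It uses the available recall for $m$ rounds of gradient difference compression, restarted from zero at each iteration.

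### 5.2 DEFT Algorithm Outline

Each iteration of Algorithm 1 takes $m$ rounds, and $t$ now counts iterations. For an unbiased compressor, both sides multiply every message by $\kappa$, so it suffices to treat general compressors.

> **Algorithm 1: DEFT**
>
> **Input:** step size $\gamma$, damping $\eta\in(0,1]$, recall $m$.
> **Initialize:** $x^0$, and $e_\omega^0=0$ at each worker.
>
> For $t=0,1,\dots$:
> 1. The master node broadcasts $x^t$.
> 2. Each regular worker sets $v_\omega^t=\nabla f_\omega(x^t)+e_\omega^t$ and $h_\omega=0$.
> 3. In each of $m$ rounds, it sends $\mathcal Q(\eta v_\omega^t-h_\omega)$ and adds this message to $h_\omega$.
> 4. It sets $z_\omega^t=h_\omega$ and $e_\omega^{t+1}=v_\omega^t-z_\omega^t$.
> 5. The master node sums each of the $W$ windows to obtain the multiset $\{z_\omega^t\}$, and sets $x^{t+1}=x^t-\gamma\operatorname{trim}\{z_\omega^t\}$.

The algorithm has recall $m$. For $m=\eta=1$, it is classical error feedback with trimming.

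### 5.3 Theoretical Analysis

Let $E_t$ denote expectation conditioned on the start of iteration $t$. The following lemma bounds the messages and the stored error together. All proofs for this section are in Appendix C.

**Lemma 2 (Second moment of the messages).** For every regular worker,
$$E_t\big[\|z_\omega^t\|^2+\lambda\|e_\omega^{t+1}\|^2\big]\le(1-s)\lambda\|e_\omega^t\|^2+K\|\nabla f_\omega(x^t)\|^2,$$
where
$$(\lambda,s,K)=\begin{cases}\Big(\dfrac{\eta}{1-\eta},\ \eta^2\kappa_m,\ \dfrac1{(1-\eta)^2\kappa_m}\Big),&\eta<1,\\[2ex] \Big(\dfrac8{\kappa_m},\ \dfrac{\kappa_m}4,\ \dfrac{32}{\kappa_m^2}\Big),&\eta=1.\end{cases}$$

As $\eta\to0$, we have $K\to1/\kappa_m$. Averaged over time, the messages then obey the second-moment bound of an unbiased compressor of the same quality.

**Theorem 4 (Convergence of DEFT).** Consider Algorithm 1 under Assumptions 1 and 2, and let $q:=(1+\eta)^2K\rho$. If $q<1$ and
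$$0<\gamma\le\frac{\eta^2\rho}{3L},$$
then under every attack
$$E\|x^t-x^*\|^2\le\big(1-\gamma\mu(1-q)\big)^t\Delta_1+\Delta_2,$$
where
$$\Delta_1:=(1+\eta)\frac L\mu\|x^0-x^*\|^2,\qquad \Delta_2:=(1+\eta)\frac{q}{1-q}\cdot\frac{\sigma^2}{\mu^2}.$$

For $m=\eta=1$ and $\rho\le\kappa^2/256$, we get $\Delta_2\le512\rho\sigma^2/(\kappa^2\mu^2)$, so Theorem 3 is tight up to a constant in this range. The choice $\eta=1/2$ gives $q=9\rho/\kappa_m$, which has the optimal order. Letting $\eta\to0$ gives the optimal constant.

**Theorem 5 (Optimal learning error).** For either class of compressors, $\mathcal E_m=\infty$ if $N=R$. Otherwise,
$$\frac N{R-N}\cdot\frac{\sigma^2}{\mu^2}\ \le\ \mathcal E_m\ \le\ \frac{B}{\kappa_mR-B}\cdot\frac{\sigma^2}{\mu^2}, \tag{3}$$
where the upper bound requires $B<\kappa_mR$. Under this condition, the two sides coincide if $1/\kappa$ is an integer and $B/\kappa_m$ is a multiple of $\kappa^{-m}$. For any fixed $\kappa$ and $m$, if $R\to\infty$ and $B/R\to\rho_0\in(0,1)$, then
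$$\mathcal E_m\to\begin{cases}\dfrac{\rho_0}{\kappa_m-\rho_0}\cdot\dfrac{\sigma^2}{\mu^2},&\rho_0<\kappa_m,\\[1.5ex] \infty,&\rho_0\ge\kappa_m.\end{cases}\tag{4}$$

For example, take recall one and an integer $\delta$. For every network with $W>(2+\delta)B$, the theorem gives
$$\mathcal E_1=\frac{(1+\delta)B}{W-(2+\delta)B}\cdot\frac{\sigma^2}{\mu^2},$$
and $\mathcal E_1=\infty$ for every other network.

By (4), the limiting error is within a factor $1+\varepsilon$ of its uncompressed value if and only if
$$(1-\kappa)^m\le\frac{\varepsilon(1-\rho_0)}{1+\varepsilon}.$$
Thus, for small $\kappa$, nearly free compression takes a recall of order $\kappa^{-1}\log\frac{1+\varepsilon}{\varepsilon(1-\rho_0)}$.

**Remark 2.** The guarantee for BROADCAST [1, Theorem 4] assumes $\delta C_\alpha^2\le\mu^2/(56L^2)$, where $C_\alpha=2/(1-\rho)$. This implies $1-\kappa\le(1-\rho)/224$. By (3) and $N\ge B$, we then have $\mathcal E_1\le\frac{224}{223}\mathcal E_m$ for every $m$. Longer recall therefore brings a substantial gain only beyond the range of that theorem. DEFT covers every $\delta$ and every $B<W/2$, with a recall that does not depend on $L/\mu$.

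## 6 Numerical Illustration

The logistic regression experiments of [1] use $R=50$, $B=20$, and $k/p=0.1$. The table evaluates Theorem 5 for this network and $\kappa=0.1$, in units of $\sigma^2/\mu^2$.

| Recall $m$ | 1 to 4 | 5 | 10 | 20 |
|---|---|---|---|---|
| $N$ | 50 | 45 | 27 | 20 |
| Lower bound on $\mathcal E_m$ | $\infty$ | 9 | 1.17 | 0.66 |
| Upper bound on $\mathcal E_m$ | $\infty$ | 42.1 | 1.60 | 0.84 |

Rounding leaves a gap between the bounds in such a small network. The threshold is still determined exactly: a finite worst-case error is possible if and only if $m\ge5$.

## 7 Conclusions

Workers can remove stochastic noise by themselves, but they cannot remove worst-case compression noise. Formula (4) gives the error that remains when the master node links $m$ rounds. Damped error feedback with restarted gradient difference compression attains it, whereas classical error feedback with the geometric median or trimming does not.

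Like the guarantees of [1], Theorem 5 concerns a whole class of compressors, and a particular compressor may allow a smaller error. Recall measures how long messages stay linked, not how many bits are stored. DEFT uses $B$ and full local gradients, and we do not claim that its convergence rate is optimal.

## Appendix A: Analysis of the Impersonation Attack

Let $\mathcal R=\{1,\dots,R\}$ and $\nu:=n/R$. Define two problems, indexed by a sign, by
$$f_\omega^\pm(x)=\begin{cases}\frac\mu2\|x\|^2\mp a\,x_1,&\omega\le n,\\ \frac\mu2\|x\|^2,&\omega>n,\end{cases}\qquad a:=\frac{\mu D}{\nu}.$$
Their solutions are $x_\pm^*=(\pm D,0,\dots,0)$. Their outer variation is $\nu(1-\nu)a^2$, which equals $\sigma^2$ if $n<R$ and zero if $n=R$. Both assumptions hold.

For the general class, worker $\omega$ uses $\mathcal Q(u)=\xi_\omega^tu$ in round $t$. For the unbiased class, it uses $\mathcal Q(u)=\xi_\omega^tu/\kappa$. Here $\xi_\omega^t\in\{0,1\}$ is a coin with conditional mean $\kappa$, so Definition 2 holds. The coins will be generated independently of the data and the seeds. Set $\xi_\omega^t=0$ for $t\le0$.

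Call an index $i\le n$ *active* at round $t$ if one of $\xi_i^{t-m+1},\dots,\xi_i^t$ equals one. Let $A^t$ be the number of active indices.

**Lemma 3.** There are attacks on the two problems with the following property. If both runs use the same seeds and coins, and $A^1,\dots,A^t\le B$, then $\mathcal M^1,\dots,\mathcal M^t$ are the same in both runs.

*Proof.* For each $i\le n$, the attackers simulate a *twin* of worker $i$. The twin runs the program of worker $i$ with the same seed, coins, and broadcasts, but with the cost function of the opposite sign.

Each active index is assigned its own Byzantine *host*. At round $t$, indices that remain active keep their hosts, and indices that are no longer active release them. Newly active indices then take free hosts, which is possible because $A^t\le B$. A host sends the current message of its twin. The other Byzantine workers send zero. If $A^t>B$ ever occurs, all of them send zero from then on.

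We claim that each host has the same window as its twin, and that every other Byzantine worker has the zero window. This holds at $t=0$, where no index is active. Suppose it holds at $t-1$. It clearly persists for a host that keeps its index.

Any other Byzantine worker either was free at $t-1$ or hosted an index that is inactive at $t$. In both cases it sent zero in rounds $t-m+1,\dots,t-1$. The twin of a newly active index also sent zero in those rounds, since that index was inactive at $t-1$. Appending the messages of round $t$ proves the claim.

Consequently, in either problem, $\mathcal M^t$ consists of:

- the windows of the workers $n+1,\dots,R$;
- the windows of worker $i$ and of its twin, for every active $i$;
- $(n-A^t)+(B-A^t)$ further zero windows.

Suppose the observations of the two runs agree through round $t-1$. Then the broadcasts agree through round $t$. The messages of a program are determined by its data, seed, coins, and broadcasts. Hence, through round $t$, each worker $\omega>n$ sends the same messages in both runs, and each worker $i\le n$ in one run sends the same messages as its twin in the other. The list above is therefore the same in both runs, which completes the induction. ∎

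**Lemma 4.** The coins can be chosen so that $A^t\le n-\psi^m(n)$ always holds for all $t$.

*Proof.* Give the workers $\omega>n$ independent coins. In round $t$, order the workers $1,\dots,n$ by the last round in which their coin was one, earliest first. Workers with no such round come first, and ties are broken by index. Draw a fresh uniform $U\in[0,1)$ and give the worker in position $j$ the coin
$$\lfloor j\kappa+U\rfloor-\lfloor(j-1)\kappa+U\rfloor .$$
This coin lies in $\{0,1\}$. Its conditional mean is $\kappa$, because $E\lfloor y+U\rfloor=y$. The first $M$ coins sum to $\lfloor M\kappa+U\rfloor\le\lceil M\kappa\rceil$, so at least $\psi(M)$ of them are zero.

Let $M_j^t$ count the workers $i\le n$ whose coins are zero in all rounds $t-j+1,\dots,t$. Thus $M_0^t=M_j^0=n$. The workers counted by $M_j^{t-1}$ form an initial segment of the order in round $t$, which gives
$$M_{j+1}^t\ge\psi(M_j^{t-1}).$$
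Since $\psi$ is nondecreasing and $\psi^j(n)\le n$, induction on $t$ yields $M_j^t\ge\psi^j(n)$. Finally, $A^t=n-M_m^t$. ∎

*Proof of Theorem 1.* On the event $\{A^1,\dots,A^t\le B\}$, Lemma 3 shows that both runs produce the same $x^t$. For any $x$,
$$\tfrac12\|x-x_+^*\|^2+\tfrac12\|x-x_-^*\|^2=\|x\|^2+D^2\ge D^2 .$$
Hence $\mathrm{err}(t)\ge D^2\Pr(A^1,\dots,A^t\le B)$. For $n=N$, Lemma 4 makes this probability one, which proves (a).

For (b), take independent coins. Each $A^t$ is binomial with mean at most $n\kappa_m\le(1-\varepsilon)B$. The Chernoff bound gives
$$\Pr(A^t\ge B)\le\big(e^{\varepsilon}(1-\varepsilon)\big)^B\le e^{-\varepsilon^2B/2}.$$
A union bound over the first $t$ rounds proves (b). ∎

## Appendix B: Analysis of Classical Error Feedback

Both examples use $f_\omega(x)=\frac\mu2\|x\|^2+\langle g_\omega,x\rangle$. The outer variation is the variance of the vectors $g_\omega$, and $x^*$ is their mean multiplied by $-1/\mu$. In each example we show that if $x^0=\dots=x^t=0$, then the aggregate at iteration $t$ is zero.

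*Proof of Theorem 2.* Split the coordinates into $d$ blocks of size $k$, and the regular workers into $d$ equal groups. Index both modulo $d$. Put
$$\varepsilon:=\frac{\sigma}{d\sqrt p},\qquad c_j:=a-j\varepsilon\quad(0\le j<d),\qquad a>d(d-1)\varepsilon .$$
For a worker in group $i$, let all entries of $g_\omega$ in block $i+j$ equal $c_j$. The outer variation is at most $pd^2\varepsilon^2=\sigma^2$. Also $\|x^*\|\ge\sqrt p\,c_{d-1}/\mu$, which exceeds $D$ for large $a$. The choice of $a$ gives
$$(j+1)c_{d-1}>jc_0\qquad(0\le j<d). \tag{5}$$

We claim that group $i$ sends block $i+t$ at iteration $t$, and argue by induction. An entry of $v_\omega^t$ equals the corresponding entry of $g_\omega$ times the number of gradients accumulated since it was last sent.

If $t<d$, the unsent blocks have entries $(t+1)c_j$ with $j\ge t$, and the other blocks have entries at most $tc_0$. By (5), block $i+t$ is strictly largest. If $t\ge d$, block $i+t$ has entries at least $dc_{d-1}$, and the others have entries at most $(d-1)c_0$. Again (5) proves the claim.

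The $d$ groups therefore send mutually orthogonal nonzero vectors, and
$$\Big\|\sum_{\omega\in\mathcal R}\frac{z_\omega^t}{\|z_\omega^t\|}\Big\|=\frac R{\sqrt d}.$$
Using $\|z-y\|\ge\|z\|-\langle z/\|z\|,y\rangle$, we obtain for every $y$ that
$$\sum_{\omega\in\mathcal W}\|z_\omega^t-y\|\ge\sum_{\omega\in\mathcal R}\|z_\omega^t\|+\Big(B-\frac R{\sqrt d}\Big)\|y\| .$$
Thus zero is the unique geometric median. Finally, $c_{d-1}/c_0\le\mu\|x^*\|/G\le1$, so this ratio tends to one as $a\to\infty$. ∎

*Proof of Lemma 1.* Fix a coordinate. Let $a_1\le\dots\le a_R$ be the regular values and $c_1\le\dots\le c_W$ be all values. Then $c_j\le a_j\le c_{j+B}$ for $1\le j\le R$. The retained sum $S=\sum_{j=B+1}^Rc_j$ thus satisfies
$$\sum_{j=1}^{R-B}a_j\le S\le\sum_{j=B+1}^Ra_j .$$
If all attackers send a common value that moves from $a_1$ to $a_R$, then $S$ moves continuously from the left endpoint to the right one. This proves the first statement.

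Each endpoint differs from $\sum_{j=1}^Ra_j$ by a sum of $B$ regular values. By Cauchy–Schwarz, $(S-\sum_ja_j)^2\le B\sum_ja_j^2$. Dividing by $R^2$ and summing over coordinates gives (2). ∎

*Proof of Theorem 3.* We display the first two coordinates, with all others set to zero. Put $r:=\sqrt{1-\kappa}$ and $\Lambda:=r/(1-r)$. Define $\mathcal Q(u):=u-P(u)$, where
$$P(u):=\begin{cases}ru,&u_2=0,\\ \frac{r\|u\|}{\sqrt2}(\operatorname{sign}u_2,\ \operatorname{sign}u_2),&u_2\ne0,\ u_1=0,\\ \frac{r\|u\|}{\sqrt2}(-\operatorname{sign}u_1,\ \operatorname{sign}u_2),&u_2\neq0,\ u_1\ne0.\end{cases}$$
Since $\|P(u)\|=r\|u\|$, this is a general compressor with parameter $\kappa$. It satisfies $\mathcal Q(-u)=-\mathcal Q(u)$.

Give $B$ regular workers $g_\omega=(0,a)$, another $B$ the vector $(0,-a)$, and the remaining $R-2B$ the vector $(b,0)$. Choose $a,b>0$ with
$$(R-2B)b=Ba\Lambda/2. \tag{6}$$

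While the iterate stays at zero, a worker of the third group has $v_\omega^t=(1+r+\dots+r^t)(b,0)$. It therefore sends $(b(1-r^{t+1}),0)$.

A worker of the first group has $e_\omega^t=\ell_t((-1)^{t+1},1)/\sqrt2$, where $\ell_0=0$. Projecting $v_\omega^t$ onto the unit vector $((-1)^{t+1},1)/\sqrt2$ gives
$$\ell_{t+1}=r\|v_\omega^t\|\ge r\Big(\ell_t+\frac a{\sqrt2}\Big),\qquad\text{and so}\qquad \ell_{t+1}\ge\frac{a\Lambda}{\sqrt2}(1-r^{t+1}).$$
The first coordinate of its message has absolute value
$$w_t=\frac{\ell_t+\ell_{t+1}}{\sqrt2}\ge\frac{a\Lambda}2(1-r^{t+1}).$$
The second group sends the negative of this message.

In the first coordinate, omitting the first or the second group leaves $R-B$ regular values with sums
$$(R-2B)b(1-r^{t+1})\pm Bw_t .$$
By (6), one sum is nonpositive and the other is nonnegative. Lemma 1 then lets the attackers make this coordinate of the aggregate zero. In every other coordinate the regular values are symmetric about zero, so the attackers obtain zero by sending zero. Hence $x^t=0$ for all $t$.

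It remains to compute the error. We have $\mu\|x^*\|=(1-2\rho)b=\rho a\Lambda/2$, and the outer variation is
$$2\rho a^2+2\rho(1-2\rho)b^2=\mu^2\|x^*\|^2\Big(\frac8{\rho\Lambda^2}+\frac{2\rho}{1-2\rho}\Big).$$
Scale $a$ and $b$ so that this equals $\sigma^2$. Since $\kappa\le1/4$, we have $\Lambda^2=r^2(1+r)^2/\kappa^2\ge2/\kappa^2$. Since $\rho\le\kappa\le1/4$, we have $2\rho/(1-2\rho)\le4\rho\le4\kappa^2/\rho$. The bracket is therefore at most $8\kappa^2/\rho$, as required. ∎

## Appendix C: Analysis of DEFT

*Proof of Lemma 2.* Drop the indices, and write $g=\nabla f_\omega(x^t)$, $v=g+e$, and $e^+=v-z$. Each round of step 3 multiplies the expected value of $\|\eta v-h\|^2$ by at most $1-\kappa$. Thus
$$E_t\|z-\eta v\|^2\le(1-\kappa_m)\eta^2\|v\|^2. \tag{7}$$

For $\tau,\theta\in(0,1)$, Young's inequality with $\beta=(1-\theta)\tau$ gives
$$(1-\tau)\|v\|^2\le(1-\tau)(1+\beta)\Big(\|e\|^2+\frac{\|g\|^2}\beta\Big)\le(1-\theta\tau)\|e\|^2+\frac{\|g\|^2}{(1-\theta)\tau}. \tag{8}$$

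Suppose $\eta<1$. Expanding the squares verifies the identity
$$(1-\eta)\|z\|^2+\eta\|e^+\|^2=\|z-\eta v\|^2+\eta(1-\eta)\|v\|^2 .$$
Taking expectations, using (7), and dividing by $1-\eta$, we obtain
$$E_t[\|z\|^2+\lambda\|e^+\|^2]\le\lambda(1-\eta\kappa_m)\|v\|^2 .$$
Now apply (8) with $\tau=\eta\kappa_m$ and $\theta=\eta$.

Suppose $\eta=1$. Then (7) gives $E_t\|e^+\|^2\le(1-\kappa_m)\|v\|^2$, and hence $E_t\|z\|^2\le4\|v\|^2$. With $\lambda=8/\kappa_m$,
$$E_t[\|z\|^2+\lambda\|e^+\|^2]\le\lambda(1-\kappa_m/2)\|v\|^2 .$$
Now apply (8) with $\tau=\kappa_m/2$ and $\theta=1/2$. ∎

*Proof of Theorem 4.* Put $c:=(1+\eta)\rho\lambda$. In both cases of Lemma 2, we have $\lambda\ge\eta$, and $q<1$ implies $s\ge\eta^2\rho$. The step size therefore satisfies
$$\gamma L\le s/3<1\qquad\text{and}\qquad\gamma L\le\eta c/3. \tag{9}$$

Let bars denote averages over $\mathcal R$, and define
$$H^t:=\frac1R\sum_{\omega\in\mathcal R}\|e_\omega^t\|^2,\qquad Z^t:=\frac1R\sum_{\omega\in\mathcal R}\|z_\omega^t\|^2,\qquad b^t:=\operatorname{trim}\{z_\omega^t\}-\bar z^t .$$
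Lemma 1 gives $\|b^t\|^2\le\rho Z^t$ under every attack. Since $\bar e^{t+1}=\bar e^t+\nabla f(x^t)-\bar z^t$, the virtual iterate $\tilde x^t:=x^t-\gamma\bar e^t$ obeys
$$\tilde x^{t+1}=\tilde x^t-\gamma\big(\nabla f(x^t)+b^t\big).$$

Write $F^t:=f(\tilde x^t)-f(x^*)$ and $a^t:=\nabla f(\tilde x^t)$. Smoothness gives $\|\nabla f(x^t)-a^t\|^2\le\gamma^2L^2H^t$. Using $\gamma L\le1$, and then Young's inequality with $1+1/\eta\le2/\eta$, we get
$$\begin{aligned}F^{t+1}&\le F^t-\frac\gamma2\|a^t\|^2+\frac\gamma2\|\nabla f(x^t)-a^t+b^t\|^2\\ &\le F^t-\frac\gamma2\|a^t\|^2+\frac\gamma2\Big((1+\eta)\rho Z^t+\frac{2\gamma^2L^2}\eta H^t\Big).\end{aligned}\tag{10}$$

Assumption 2 gives $\frac1R\sum_{\omega\in\mathcal R}\|\nabla f_\omega(x^t)\|^2\le\sigma^2+\|\nabla f(x^t)\|^2$. Averaging Lemma 2 over $\mathcal R$ and applying Young's inequality again yields
$$E_t[Z^t+\lambda H^{t+1}]\le(1-s)\lambda H^t+K\Big(\sigma^2+(1+\eta)\|a^t\|^2+\frac{2\gamma^2L^2}\eta H^t\Big). \tag{11}$$

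Define the Lyapunov function
$$T^t:=F^t+\frac{\gamma c}2H^t .$$
Combining (10) and (11), and using $(1+\eta)\rho K\le q<1$, gives
$$E_tT^{t+1}\le F^t-\frac\gamma2(1-q)\|a^t\|^2+\frac\gamma2\Big((1-s)c+\frac{4\gamma^2L^2}\eta\Big)H^t+\frac{\gamma q\sigma^2}2 .$$
By (9), we have $4\gamma^2L^2/\eta\le sc/2$ and $\gamma\mu(1-q)\le s/2$. Strong convexity gives $\|a^t\|^2\ge2\mu F^t$. Hence
$$E_tT^{t+1}\le\big(1-\gamma\mu(1-q)\big)T^t+\frac{\gamma q\sigma^2}2 .$$
Since $T^0\le\frac L2\|x^0-x^*\|^2$, iterating gives
$$ET^t\le\big(1-\gamma\mu(1-q)\big)^t\,\frac L2\|x^0-x^*\|^2+\frac{q\sigma^2}{2\mu(1-q)}. \tag{12}$$

Finally, $\|\tilde x^t-x^*\|^2\le2F^t/\mu$ by strong convexity, and $\gamma\mu\le\eta c$ by (9). Therefore
$$\|x^t-x^*\|^2\le(1+\eta)\Big(\|\tilde x^t-x^*\|^2+\frac{\gamma^2}\eta H^t\Big)\le\frac{2(1+\eta)}\mu T^t .$$
Together with (12), this proves the theorem. ∎

*Proof of Theorem 5.* By Theorem 1(a), at least one of the two problems has $\limsup_tE\|x^t-x^*\|^2\ge D^2$. This gives the lower bound in (3). It also gives $\mathcal E_m=\infty$ when $N=R$, since $D$ is then arbitrary.

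If $B<\kappa_mR$, apply Theorem 4 with $\eta\to0$. Then $q\to\rho/\kappa_m<1$, and $\Delta_2$ tends to the upper bound in (3).

Suppose in addition that $1/\kappa$ is an integer and that $n=B/\kappa_m$ is a multiple of $\kappa^{-m}$. No rounding occurs in $\psi^m(n)$, so $n-\psi^m(n)=\kappa_mn=B$. Thus $N\ge B/\kappa_m$, and the two sides of (3) coincide.

In general, $\psi(n)\ge(1-\kappa)n-1$ implies
$$n-\psi^m(n)\le\kappa_mn+\sum_{j=0}^{m-1}(1-\kappa)^j=\kappa_m\Big(n+\frac1\kappa\Big).$$
Consequently $N\ge\min\{R,\lfloor B/\kappa_m-1/\kappa\rfloor\}$, and so $\liminf N/R\ge\min\{1,\rho_0/\kappa_m\}$. Substituting this into (3) proves (4). ∎
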